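# Faster Combinatorial Algorithms for Minimising the Maximum Laplacian Eigenvalue of Bipartite Graphs with Node Weights and Edge Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimise the largest eigenvalue of the scaled weighted Laplacian of a bipartite graph with $n$ nodes, $m$ edges, arbitrary positive rational node weights and non-negative rational edge lengths. The algorithm is combinatorial, deterministic and strongly polynomial, and it needs $O(n\log n\,(m+n\log n))$ arithmetic operations. This is Orlin's bound for the transportation problem, which reduces to our problem. For trees with unit node weights and unit edge lengths, a second deterministic algorithm attains the optimal running time $O(n)$.

**Keywords:** bipartite graph, tree, weighted Laplacian matrix, graph embedding, strongly polynomial algorithm

**MSC 2020:** 05C05, 05C50, 05C85, 90C20, 90C22, 90C35

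## 1 Introduction

Let $G=(N,E)$ be a simple graph with $n$ nodes and $m$ edges. Edge weights $w\in\mathbb R^E_+$ give rise to the Laplacian
$$L_w=\sum_{ij\in E}w_{ij}(e_i-e_j)(e_i-e_j)^T .$$
Fiedler [3] asked how a fixed amount of weight should be spread over the edges to make the largest eigenvalue of $L_w$ as small as possible. Göring, Helmberg and Reiss [8] studied this question in the presence of node weights $s>0$ and edge lengths $l\ge0$, $l\neq0$. With $S=\operatorname{Diag}(s)$ it is the semidefinite program
$$\text{minimise }\lambda\quad\text{s.t.}\quad \lambda S-L_w\succeq0,\quad \sum_{ij\in E}l_{ij}^2w_{ij}=1,\quad w\ge0, \tag{1.1}$$
in which $\lambda$ bounds the eigenvalues of $S^{-1/2}L_wS^{-1/2}$. Dividing $w$ by $\lambda$ leads to
$$\text{maximise }\sum_{ij\in E}l_{ij}^2\widetilde w_{ij}\quad\text{s.t.}\quad S-L_{\widetilde w}\succeq0,\quad \widetilde w\ge0, \tag{1.2}$$
and the dual of (1.2) asks for an embedding $v_i\in\mathbb R^n$, $i\in N$:
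$$\text{minimise }\sum_{i\in N}s_i\|v_i\|^2\quad\text{s.t.}\quad \|v_i-v_j\|\ge l_{ij}\quad(ij\in E). \tag{1.3}$$
Fiedler's problem is the case $s\equiv1$, $l\equiv1$, which we call *unit data*.

For unit data, Helmberg, Rocha and Schwerdtfeger [9, Theorem 1.1] solve all three problems by a strongly polynomial combinatorial algorithm if $G$ is bipartite, and in time $O(n^3)$ if $G$ is a tree. Their method peels off node sets of minimum neighbourhood ratio, a subproblem also solved by Poljak [16]. General results give better bounds. The sets in question are parametric minimum cuts, so the algorithm of [6] applies. By bisection on the parameter, so do the almost linear flow algorithm of [1] and the recent randomised nearly linear one of [19]. On trees the problem is covered, for arbitrary data, by the $O(n\log n)$ algorithm of Kolmogorov, Pock and Rolínek [11], who obtain linear time for paths.

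Unequal lengths destroy the description by neighbourhood ratios. The problem then becomes a flow problem with linear costs on the edges and quadratic costs at the nodes, and it contains the transportation problem (Proposition 5.1). It is strongly polynomially solvable by a theorem of Végh [18]; see [2] for a recent extension. Végh's bound for uncapacitated quadratic flows is $O(m(n^3\log^2n+m\log m\,(m+n\log n)))$. Even on the special network arising here, his analysis allows order $n\log n$ scaling phases with order $n$ shortest path computations *each*. We show that $O(n\log n)$ such computations suffice *in total*, as they do in Orlin's algorithm [13] for linear costs.

Section 2 translates the three programs into a problem on flows. Section 3 treats trees and Section 4 general bipartite graphs. Time is measured in arithmetic operations and comparisons, and "strongly polynomial" includes that all numbers have polynomial encoding length. The result is

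**Theorem 1.1.** *Let $G$ be a bipartite graph with $n$ nodes and $m\ge1$ edges.*

1. *For all rational $s>0$ and $l\ge0$, $l\ne0$, problems (1.1), (1.2) and (1.3) can be solved exactly by a deterministic strongly polynomial combinatorial algorithm in time $O(n\log n\,(m+n\log n))$. The edge weights found are supported on a forest.*
2. *If $G$ is a tree with unit data, they can be solved deterministically in time $O(n)$.*

Part 1 extends the theorem of [9] to the full model of [8] and improves the strongly polynomial bound for that model. It is not meant to compete on unit data, where the flow algorithms mentioned above are faster. Part 2 improves the bounds $O(n^3)$ and $O(n\log n)$ to the best possible order.

## 2 Optimal embeddings and flows

**Notation:** We write $N=W\dot\cup B$ for the white and the black nodes and direct all edges from $W$ to $B$. For a vector $g$ and a set $U$ we put $g(U)=\sum_{i\in U}g_i$.

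Our algorithms contract edges, so we need a class of problems that is closed under this operation. An *instance* consists of a loopless digraph $(V,A)$, possibly with parallel arcs, and of rational vectors $s>0$ and $a$ on $V$ and $l$ on $A$, such that the program
$$\text{minimise }\sum_{i\in V}s_i(x_i-a_i)^2\quad\text{s.t.}\quad x_j-x_i\ge l_e\quad(e=ij\in A) \tag{2.1}$$
is feasible. Its unique optimum is denoted by $x^*$. Put $b_i(x)=s_i(x_i-a_i)$ and $b^*=b(x^*)$. An arc is *tight* at $x$ if its constraint holds with equality.

A *flow* is a vector $f\in\mathbb R^A_+$, and $\partial f(i)$ is its inflow minus its outflow at $i$. We say that $x$ *fits* $f$ if $x$ is feasible and all arcs with $f_e>0$ are tight at $x$. By the Karush-Kuhn-Tucker conditions, $x=x^*$ if and only if $x$ fits a flow $f$ with $\partial f=b(x)$. Such a flow is called *optimal*.

That bipartite graphs have one-dimensional optimal embeddings is known from [8]. We need the following explicit form.

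**Proposition 2.1.** *Let $G$ be bipartite. Let $x$ be the optimum and $f$ an optimal flow of the instance $(N,E)$ with data $s$, $l$ and $a=0$. Put $\mu=\sum_is_ix_i^2$, and put $\widetilde w_e=f_e/l_e$ if $f_e>0$ and $\widetilde w_e=0$ otherwise. Then $v_i=x_ie_1$ solves (1.3), $\widetilde w$ solves (1.2), and $(\lambda,w)=(1/\mu,\widetilde w/\mu)$ solves (1.1). Conversely, if $\widetilde w$ solves (1.2), then $(l_e\widetilde w_e)_{e\in E}$ is an optimal flow.*

*Proof.* From $\partial f(i)=s_ix_i$ we get $x\le0$ on $W$, $x\ge0$ on $B$, and $s_i|x_i|=\sum_{e\ni i}f_e$. If $f_{ij}>0$, then $x_i<0<x_j$ and $l_{ij}=|x_i|+|x_j|>0$. For such an edge and $z\in\mathbb R^N$, the Cauchy-Schwarz inequality gives
$$\widetilde w_{ij}(z_i-z_j)^2\le f_{ij}\left(\frac{z_i^2}{|x_i|}+\frac{z_j^2}{|x_j|}\right).$$
Summation yields $z^TL_{\widetilde w}z\le z^TSz$, so $\widetilde w$ is feasible. Its value is $\sum_{ij}f_{ij}(x_j-x_i)=\sum_ix_i\,\partial f(i)=\mu$, and $\mu>0$ because $l\ne0$. All feasible solutions of (1.2) and (1.3) satisfy
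$$\sum_{ij}l_{ij}^2\widetilde w_{ij}\le\sum_{ij}\widetilde w_{ij}\|v_i-v_j\|^2\le\sum_is_i\|v_i\|^2,$$
so our two solutions are optimal. Every feasible $(\lambda,w)$ of (1.1) has $1\le x^TL_wx\le\lambda\mu$, which settles (1.1).

If $\widetilde w$ is any optimal solution of (1.2), both displayed inequalities are equalities for $v_i=x_ie_1$. Hence its support is tight at $x$ and $L_{\widetilde w}x=Sx$. This is the last assertion. □

To *contract* an arc $e=ij$ we replace $i$ and $j$ by a new node $z$ and substitute $x_i=x_z$, $x_j=x_z+l_e$. Explicitly,
$$s_z=s_i+s_j,\qquad s_za_z=s_ia_i+s_j(a_j-l_e).$$
The lengths of the arcs entering $j$ decrease by $l_e$, those of the arcs leaving $j$ increase by $l_e$, and loops are deleted.

**Lemma 2.2.** *Let $e=ij$ be tight at $x^*$. Then contracting $e$ gives an instance whose optimum corresponds to $x^*$. It has $b_z^*=b_i^*+b_j^*$, and the other entries of $b^*$ are unchanged. If $x$ fits $f$ and $f_e>0$, then the image of $x$ fits the restriction of $f$, and $\|\partial f-b^*\|_1$ does not increase.*

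*Proof.* The deleted loops are constant constraints which hold at $x^*$. So the new feasible points correspond to the old ones at which $e$ is tight, and the objectives differ by a constant. The rest follows from $b_z(x)=b_i(x)+b_j(x)$ and $\partial f(z)=\partial f(i)+\partial f(j)$. □

The next lemma tells us which arcs may be contracted. Its second part is the analogue of Orlin's criterion for abundant arcs [13].

**Lemma 2.3.** *Let $x$ fit $f$ and put $g=\partial f-b^*$.*

1. *For $\tau\in\mathbb R$ and $U=\{i: x_i-x_i^*\ge\tau\}$ we have $g(U)\le-\sum_{e\text{ leaves }U}f_e$.*
2. *Every arc with $f_e>\frac12\|g\|_1$ is tight at $x^*$.*

*Proof.* 1: An arc $ij$ entering $U$ has $x_j-x_i>x_j^*-x_i^*$. It is therefore not tight at $x$ and carries no flow of $f$. Likewise an arc leaving $U$ is not tight at $x^*$ and carries no optimal flow, whence $b^*(U)\ge0$.

2: Suppose $e=ij$ has $f_e>0$ and is not tight at $x^*$. Then $e$ leaves the set $U$ belonging to $\tau=x_i-x_i^*$. So $g(U)\le-f_e$, and $g(V)=0$ gives $\|g\|_1\ge2f_e$. □

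## 3 Trees

In this section $G$ is a tree with unit data and $n\ge2$. Put $y_i=x_i+1$ on $W$ and $y_i=x_i$ on $B$. The instance of Proposition 2.1 becomes the instance with $l=0$, with $a=1$ on $W$ and with $a=0$ on $B$. It has the same optimal flow, and we call its optimum $y^*$.

A connected component $K$ of the tight arcs has $b^*(K)=0$, so
$$y_i^*=|K\cap W|/|K|\qquad(i\in K), \tag{3.1}$$
as in [9, Prop. 2.3]. The value $1$ would require $K$ to be a single white node, whose neighbours would then have values above $1$. The value $0$ is excluded in the same way. Hence $0<y^*<1$.

We alternate between threshold tests and contractions, a pattern that goes back to Frederickson's tree partitioning algorithm [4]. Progress will come from the familiar fact that a short interval contains at most one fraction with a small denominator.

**Definition 3.1.** *A* piece *$(T,I)$ consists of an open interval $I$ and an instance $T$ with $l=0$ on a tree, with the following properties. The nodes $v$ of $T$ represent disjoint subsets of $N$. The subset of $v$ has $s_v$ elements, of which $s_va_v$ are white. The optimum of $T$ agrees with $y^*$ on the represented nodes, and all its entries lie in $I$.*

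By Lemma 2.2, contracting an arc that is tight at the optimum turns a piece into a piece. For a set $X$ of nodes of $T$ put $a(X)=\sum_{v\in X}s_va_v/s(X)$. This is a fraction with denominator $s(X)$. We write $|T|$ for the number of nodes of $T$ and $s(T)$ for their total weight.

The following threshold test is standard, cf. [10].

**Lemma 3.2.** *Let $(T,I)$ be a piece with optimum $y$ and let $\theta\in I$. The sets $V_<$, $V_=$, $V_>$ of nodes with $y_v<\theta$, $y_v=\theta$, $y_v>\theta$ can be found in time $O(|T|)$. The components of $T[V_<]$ with the interval $I\cap\,]{-\infty},\theta[$ and those of $T[V_>]$ with the interval $I\cap\,]\theta,\infty[$ are pieces.*

*Proof.* Let $f$ be an optimal flow of $T$, and call $U$ *closed* if no arc leaves it. We have
$$c(U):=\sum_{v\in U}s_v(\theta-a_v)=\sum_{v\in U}s_v(\theta-y_v)+\partial f(U).$$
The sum on the right is minimal exactly if $V_>\subseteq U\subseteq V_>\cup V_=$, and $\partial f(U)\ge0$ for closed $U$. The sets $V_>$ and $V_>\cup V_=$ are closed, and no flow enters them. So they are the smallest and the largest closed minimiser of $c$.

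Both are found by dynamic programming. Root $T$ and compute for each node the best closed set of its subtree with and without that node, breaking ties by cardinality. This takes constant time per arc.

Finally, arcs between different classes carry no flow. Hence $y$ and $f$ satisfy the optimality conditions on each component. □

We call this operation *splitting at $\theta$*. The nodes in $V_=$ receive their final value $\theta$ and are removed.

**Definition 3.3.** *A* passage *is a set $X$ consisting of one node or of two adjacent nodes, all of degree at most two, such that at most one arc enters $X$ and at most one arc leaves $X$. A piece $(T,I)$ is* reduced *if $a(X)\in I$ for all passages $X$.*

In particular, a node of degree at most one is a passage.

**Lemma 3.4.**

1. *A piece $(T,I)$ can be reduced by contracting tight arcs in time $O(|T|)$.*
2. *If $Q>0$ and all passages of $T$ have $s(X)>Q$, then $|T|\le6s(T)/Q$.*

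*Proof.* 1: Let $y$ be the optimum and $f$ an optimal flow of $T$, and let $X$ be a passage. Then
$$\partial f(X)=\sum_{v\in X}s_vy_v-s(X)a(X).$$
If $a(X)\le\inf I$, this is positive. So an arc enters $X$ and carries flow. This arc is unique and tight, and we contract it. If $a(X)\ge\sup I$, the same holds for the arc leaving $X$.

The contracted arc has an end of degree at most two. Merging this end into the other one takes constant time. Afterwards only the at most three passages containing the new node have to be examined anew.

2: This is clear if $|T|=1$. Otherwise let $q=s(T)/Q$. There are at most $q$ leaves. Hence there are at most $q$ nodes of degree at least three, and the nodes of degree two form at most $2q$ maximal paths. Cut each of these paths into pairs of adjacent nodes, leaving at most one node over.

Each pair contains a passage. Indeed, if neither node is a passage by itself, then one is a source and the other a sink, so exactly one arc enters and one arc leaves the pair. Thus there are at most $q$ pairs, and $|T|\le q+q+2q+2q$. □

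**Algorithm 3.5.**
**Input:** a tree $G$ with unit data.
**Output:** the vector $y^*$.
**Initialisation:** $\mathcal P\leftarrow\{(G,\,]0,1[\,)\}$, $k\leftarrow0$.
**while** $\mathcal P\neq\emptyset$ **do**

1. $k\leftarrow k+1$.
2. Split every piece whose interval contains a multiple of $2^{-k}$ at this multiple. Reduce all pieces.
3. In every piece choose a passage $X$ with least $s(X)$ and split the piece at $a(X)$. Reduce all pieces.

**end while**
**return** the values assigned, after undoing the contractions.

*Proof of correctness.* By induction, after Step 2 of round $k$ every interval lies between two consecutive multiples of $2^{-k}$. So the multiple in Step 2 is unique. It is found in constant time if the enclosing dyadic interval is stored with the piece. In Step 3 we have $a(X)\in I$ because the piece is reduced. By Lemmas 3.2 and 3.4 all members of $\mathcal P$ are pieces, so all assigned values are correct. Termination is part of the next proposition. □

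**Proposition 3.6.** *The runtime of Algorithm 3.5 is $O(n)$.*

*Proof.* Put $Q=2^{k/2}$. We claim that at most $6n/Q$ nodes are left after round $k$.

Consider a piece $(T,I)$ at the start of Step 3. Two distinct fractions with denominators at most $Q$ differ by at least $Q^{-2}=2^{-k}$. So the open interval $I$ contains at most one such fraction. Let $X$ be the chosen passage.

If $s(X)>Q$, then $|T|\le6s(T)/Q$ by Lemma 3.4, and Step 3 does not increase the number of nodes.

If $s(X)\le Q$, then $a(X)$ is that one fraction, and the intervals of the new pieces contain none. Once these pieces are reduced, all their passages have weight greater than $Q$. By Lemma 3.4 they have at most $6s(T)/Q$ nodes together.

Summing over all pieces proves the claim. Hence there are $O(\log n)$ rounds. Each takes time linear in the number of nodes at its start, and $\sum_kn2^{-k/2}=O(n)$. □

*Proof of Theorem 1.1, part 2.* On a tree the equations $\partial f=b^*$ determine the optimal flow, and they are solved in linear time from the leaves inwards. Now apply Proposition 2.1. □

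**Remark.** All thresholds are dyadic with $O(\log n)$ bits or have denominator at most $n$. By (3.1) the flow on a component $K$ consists of multiples of $1/|K|$. So numbers with $O(\log n)$ bits suffice, except for computing $\mu$ and dividing by it.

## 4 Bipartite graphs

We now solve (2.1) for an arbitrary instance with $n\ge2$ nodes and $m\le n^2$ arcs. The letters $n$ and $m$ keep referring to the input when arcs are contracted.

The framework is capacity scaling for convex costs [12], combined with contractions and jumps of the scaling parameter as in [13, 14, 18]. The saving comes from rounding the demands $b_i(x)$ *towards zero*. This lets us charge the work of a phase to the unknown optimal demands $b_i^*$, and a node pays almost nothing as long as $|b^*_i|$ is far below the current scale.

**Notation:** The *residual graph* of a flow $f$ contains every arc $e=ij$ with length $l_e$ and, if $f_e>0$, its reverse $ji$ with length $-l_e$. A vector $x$ fits $f$ if and only if $x_j-x_i$ is at least the length of $ij$ for all residual arcs. If such an $x$ exists, there is no cycle of positive length. We then write $d_f(i,j)$ for the greatest length of a residual path from $i$ to $j$, with $d_f(i,i)=0$ and with $-\infty$ if there is no path.

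Given $x$, longest paths are shortest paths for the non-negative slacks of the arcs. Dijkstra's algorithm finds them in time $O(m+n\log n)$, also from several sources with arbitrary initial labels [5]. We call this a *search*.

For $\Delta>0$ and $p\in\Delta\mathbb Z$ put
$$[p^-,p^+]=\begin{cases}[p,\ p+\Delta],&p>0,\\ [-\Delta,\ \Delta],&p=0,\\ [p-\Delta,\ p],&p<0.\end{cases}$$
These intervals tile the line, and $p^+=(p+\Delta)^-$.

**Definition 4.1.** *We call $(x,f)$ a* $\Delta$-pair *if $x$ fits $f$, all $f_e$ are multiples of $\Delta$, and $\partial f(i)^-\le b_i(x)\le\partial f(i)^+$ for all $i\in V$. The* activity *of the instance at scale $\Delta$ is*
$$\Psi(\Delta)=\sum_{i\in V}\min\{1,\ |b_i^*|/\Delta\}\le n.$$

The activity is used in the analysis only.

**Lemma 4.2.** *Every $\Delta$-pair satisfies $\|\partial f-b^*\|_1\le2\Delta\Psi(\Delta)$.*

*Proof.* Put $g=\partial f-b^*$, $\varepsilon_i=\min\{\Delta,|b_i^*|\}$ and $U=\{i:x_i\ge x_i^*\}$. Let $i\in U$ and $p=\partial f(i)$, so that $b_i^*\le b_i(x)\le p^+$. If $p<0$, then $p\ge b_i^*$. If $p\ge0$, then both $p\ge b_i^*-\Delta$ and $p\ge b_i^*-|b_i^*|$. Thus $g_i\ge-\varepsilon_i$ on $U$. Symmetrically, $g_i\le\varepsilon_i$ outside $U$.

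By Lemma 2.3 we have $g(U)\le0$, and therefore $g(V\setminus U)\ge0$. Hence $\sum_{i\in U}|g_i|\le2\varepsilon(U)$ and $\sum_{i\notin U}|g_i|\le2\varepsilon(V\setminus U)$. □

To compute a $\Delta$-pair we always repair the greatest violation. The last condition of Definition 4.1 reads $\alpha\le x\le\beta$, where
$$\alpha_i=a_i+\partial f(i)^-/s_i,\qquad\beta_i=a_i+\partial f(i)^+/s_i$$
always refer to the current flow.

**Algorithm 4.3.**
**Input:** $\Delta>0$, a flow $f$ whose entries are multiples of $\Delta$, and a vector $x$ that fits $f$.
**Output:** a $\Delta$-pair.
**repeat**

1. By one search, set $x_j\leftarrow\max_i\,(\alpha_i+d_f(i,j))$ for all $j$.
2. Choose $j$ maximising $x_j-\beta_j$. If $x_j\le\beta_j$, **return** $(x,f)$.
3. Choose $i$ attaining the maximum for $j$ in Step 1. Send $\Delta$ units of flow along a longest residual path $P$ from $i$ to $j$.

**end repeat**

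The next lemma says that no augmentation is wasted. It is a network version of the geodesic property of steepest descent for M-convex functions due to Shioura [17]. We give a direct proof.

**Lemma 4.4.** *Started with the flow $f^0$, Algorithm 4.3 returns a $\Delta$-pair $(x,f)$ after exactly $\|\partial f-\partial f^0\|_1/(2\Delta)$ augmentations.*

*Proof.* In a given iteration put
$$\underline x_j=\max_i\,(\alpha_i+d_f(i,j)),\qquad\overline x_i=\min_j\,(\beta_j-d_f(i,j)).$$
Among the vectors that fit $f$, the vector $\underline x$ is the least one above $\alpha$, and $\overline x$ is the greatest one below $\beta$. In particular the algorithm can only return a $\Delta$-pair.

Suppose that Step 3 is reached. The chosen pair $(i,j)$ maximises $\gamma=\alpha_i+d_f(i,j)-\beta_j$ over all pairs of nodes, and $\gamma>0$. So $i\ne j$, $\underline x_j=\beta_j+\gamma$ and $\overline x_i=\alpha_i-\gamma$. Both vectors satisfy $x_j-x_i\ge d_f(i,j)$. Together with $\underline x\ge\alpha$ and $\overline x\le\beta$ this gives
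$$\underline x_i=\alpha_i,\qquad\underline x_j=\beta_j+\gamma,\qquad\overline x_i=\alpha_i-\gamma,\qquad\overline x_j=\beta_j. \tag{4.1}$$
Hence all arcs of $P$ are tight at both vectors, and both fit the new flow. The new flow is non-negative because positive entries of $f$ are at least $\Delta$.

The new bounds $\alpha',\beta'$ differ from the old ones only at $i$ and $j$, where
$$\alpha_i'<\beta_i'=\alpha_i,\qquad\beta_j=\alpha_j'<\beta_j'.$$
By (4.1) we have $\underline x\ge\alpha'$ and $\overline x\le\beta'$. Consequently $\underline x$ never increases and $\overline x$ never decreases during the algorithm.

After $j$ has been the end of a path, we have $\overline x_j\ge\alpha_j$. This inequality persists, because $\alpha_j$ grows only when $j$ is an end again. By (4.1), $j$ is never the start of a later path. In the same way a start $i$ satisfies $\underline x_i\le\beta_i$ ever after and is never a later end. So each augmentation increases $\|\partial f-\partial f^0\|_1$ by $2\Delta$.

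Finally, whenever $j$ is an end, $\beta_j$ is below the initial value of $\underline x_j$ and grows by at least $\Delta/s_j$. Thus the algorithm terminates. □

Scales at which the zero flow is good enough have to be skipped. Put
$$\Delta^*=\min\{\|b(x)\|_\infty: x\text{ feasible}\}\le\|b^*\|_\infty .$$
A feasible $x$ with $\|b(x)\|_\infty\le\Delta$ exists if and only if the least feasible vector above $(a_i-\Delta/s_i)_i$ lies below $(a_j+\Delta/s_j)_j$. Writing $d=d_0$ for the path lengths of the zero flow, we obtain
$$\Delta^*=\max_{i,j\in V}\frac{a_i+d(i,j)-a_j}{1/s_i+1/s_j}. \tag{4.2}$$

**Algorithm 4.5.**
**Input:** an instance and a feasible point $x$.
**Output:** the optimum $x^*$.
**Initialisation:** $f\leftarrow0$, $\Delta\leftarrow\infty$.
**repeat**

1. **if** $\partial f=0$ **then** (*restart*)
   (a) Compute $\Delta^*$ for the current instance.
   (b) If $\Delta^*=0$, **return** $a$, after undoing the contractions.
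   (c) $f\leftarrow0$, $\Delta\leftarrow\min\{\Delta,\Delta^*\}$.
2. $\Delta\leftarrow\Delta/2$.
3. Replace $(x,f)$ by the $\Delta$-pair computed by Algorithm 4.3.
4. As long as there is an arc with $f_e>n\Delta$, contract it.

**end repeat**

*Proof of correctness.* Throughout, $x$ fits $f$, and in Step 3 the entries of $f$ are multiples of $\Delta$. After Step 3 we have $\|\partial f-b^*\|_1\le2n\Delta$ by Lemma 4.2. By Lemmas 2.3 and 2.2, every arc contracted in Step 4 is tight at the optimum, and the inequality is preserved. If $\Delta^*=0$, then $a$ is feasible and hence optimal for the current instance. Termination follows from the next lemma. □

We call a complete pass through the loop a *phase*.

**Lemma 4.6.** *Algorithm 4.5 performs $O(n\log n)$ phases and $O(n\log n)$ augmentations in total, and at most $n$ restarts.*

*Proof.* Let $\Delta_t$ be the scale in Step 3 of phase $t$. Let $\Psi_t$ be the activity at this scale of the instance at that moment, and put $\Psi_0=0$. We have $\Delta_t\le\Delta_{t-1}/2$. We claim that at the start of Step 3
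$$\|\partial f-b^*\|_1\le4\Delta_t\max\{\Psi_{t-1},\Psi_t\}\qquad\text{and}\qquad f_e\le2n\Delta_t\quad(e\in A). \tag{4.3}$$
If $t>1$ and $\Delta_t=\Delta_{t-1}/2$, this follows from Lemma 4.2 for phase $t-1$, Lemma 2.2 and Step 4; note that a restart does not change $\partial f$. Otherwise $f=0$ and $2\Delta_t=\Delta^*$. A point attaining $\Delta^*$ then forms a $2\Delta_t$-pair with the zero flow. So (4.3) follows from Lemma 4.2 and $\Psi(2\Delta_t)\le\Psi(\Delta_t)$.

*Total activity.* By (4.3), every node $z$ present in Step 3 of phase $t$ satisfies
$$|b_z^*|\le|\partial f(z)|+4n\Delta_t\le R\Delta_t,\qquad R=(2m+4)n.$$
The value $b_z^*$ is constant while $z$ exists, so $|b_z^*|/\Delta_t$ at least doubles from one phase to the next. Hence $z$ contributes at most $\log_2R+3$ to $\sum_t\Psi_t$. At most $2n-1$ nodes ever exist. Therefore
$$\sum_t\Psi_t\le(2n-1)(\log_2R+3)=O(n\log n). \tag{4.4}$$

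*Augmentations.* By Lemma 4.4, (4.3), Lemma 4.2 and the triangle inequality, phase $t$ has at most $2\Psi_{t-1}+3\Psi_t$ augmentations. Now use (4.4).

*Phases.* If phase $t$ begins with a restart, then $\Delta_t<\Delta^*\le\|b^*\|_\infty$, so $\Psi_t\ge1$. Otherwise Step 3 of phase $t-1$ returned a flow with $\partial f\ne0$, hence with $\|\partial f\|_1\ge2\Delta_{t-1}$. If $\Psi_{t-1}<1$, the instance of that step has $\|b^*\|_1=\Delta_{t-1}\Psi_{t-1}$, and Lemma 4.2 yields $2\le3\Psi_{t-1}$. So every phase has $\Psi_t\ge1$ or $\Psi_{t-1}\ge2/3$, and (4.4) bounds the number of phases.

*Restarts.* From a restart until the next contraction we have $\Delta<\Delta^*$ in Step 3. A $\Delta$-pair with $\partial f=0$ would have $\|b(x)\|_\infty\le\Delta$, which is then impossible. So there is a contraction between any two restarts. □

It remains to evaluate (4.2). Recomputing all path lengths at each restart would be too slow, so we record them once for each node. We use the following result of Overmars and van Leeuwen [15]: the upper envelope of at most $n$ lines can be maintained under insertions and deletions in time $O(\log^2n)$ per update, with its linear segments stored in order in a balanced search tree.

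**Lemma 4.7.** *All values $\Delta^*$ needed by Algorithm 4.5 can be computed with $O(n)$ searches and $O(n^2\log^2n)$ further operations.*

*Proof.* When a node $z$ is created (for the original nodes, at the start), use two searches in the instance of that moment to record
$$p_i^z=a_i+d(i,z),\qquad q_j^z=d(z,j)-a_j$$
for all nodes $i,j$ for which these numbers are finite. At any later time at which $z$ still exists, let
$$\theta_z=\max_{i,j}\frac{p_i^z+q_j^z}{1/s_i+1/s_j},$$
where $i$ and $j$ range over the recorded nodes that still exist. The choice $i=j=z$ is always available. We claim that $\Delta^*$ is the maximum of $\theta_z$ over the current nodes $z$.

Let $x$ attain $\Delta^*$ in the current instance. It expands to a feasible point of each earlier instance, with the same entries on the common nodes. So
$$p_i^z+q_j^z\le(x_j-a_j)-(x_i-a_i)\le\Delta^*(1/s_i+1/s_j),$$
and $\theta_z\le\Delta^*$.

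Conversely, take a pair $i,j$ attaining (4.2) and a longest path from $i$ to $j$. Let $z$ be a most recently created node on this path. The data of a node do not change while it exists, and the length of an arc does not change while both its ends exist. So the whole path, with the same lengths, was present when $z$ was created. Hence $p_i^z+q_j^z\ge a_i+d(i,j)-a_j$ and $\theta_z\ge\Delta^*$. This proves the claim.

The number $\theta_z$ is the unique zero of the strictly decreasing function $F_z+H_z$, where
$$F_z(\theta)=\max_i\,(p_i^z-\theta/s_i),\qquad H_z(\theta)=\max_j\,(q_j^z-\theta/s_j).$$
We maintain both envelopes by [15] and delete the lines of a node when it disappears. An envelope can be evaluated in time $O(\log n)$. A binary search over the breakpoints of $F_z$, evaluating $H_z$ at each step, finds the segment of $F_z$ containing the zero. The same is done for $H_z$. This yields $\theta_z$ in time $O(\log^2n)$.

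There are fewer than $2n$ nodes $z$. Each causes $O(n)$ updates and, by Lemma 4.6, at most $n$ queries. □

**Proposition 4.8.** *Algorithm 4.5 is strongly polynomial and solves (2.1) in time $O(n\log n\,(m+n\log n))$.*

*Proof.* A phase needs one search more than it has augmentations. Each of the fewer than $n$ contractions costs $O(m+n)$. So the time bound follows from Lemmas 4.6 and 4.7.

We turn to the size of the numbers. A current node $z$ represents a set of original nodes $i$ with $x_i=x_z+o_i$, where each offset $o_i$ is a signed sum of fewer than $n$ original lengths. A current length is an original length plus a difference of two offsets. Moreover $s_z=\sum_is_i$ and $s_za_z=\sum_is_i(a_i-o_i)$. Hence all instances have polynomial size, and so have all path lengths and all values $\Delta^*$.

Each scale is one of these values divided by $2^k$ with $k=O(n\log n)$. Each flow value is $\Delta$ times an integer of order $n$, by (4.3) and the bound on the augmentations of a phase. Each computed entry of $x$ is some $\alpha_i$ plus a path length. All other numbers arise from these by a bounded number of operations. □

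*Proof of Theorem 1.1, part 1.* Run Algorithm 4.5 on the instance of Proposition 2.1, starting from $x=0$ on $W$ and $x=\max_el_e$ on $B$. An optimal flow is a flow on the arcs tight at $x^*$ with $\partial f=b^*$. It is found by one maximum flow computation, which takes time $O(n(m+n)\log n)$ and is strongly polynomial [7].

Insert the edges of its support one by one into an initially empty forest. Whenever a cycle closes, alternately add and subtract flow around it until one of its edges carries none, and discard the edges without flow. This preserves $\partial f$, uses only tight arcs, and takes time $O(nm)$ in total. Proposition 2.1 completes the proof. □

## 5 Conclusion

The bound in part 1 of Theorem 1.1 is Orlin's bound [13] for the transportation problem. This is no coincidence: any faster way of finding optimal weights supported on a forest solves that problem equally fast.

**Proposition 5.1.** *Let $G$ be bipartite, let $s>0$ and $c\ge0$ be integral, and suppose that*
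$$\text{maximise }\sum_{e\in E}c_eg_e\quad\text{s.t.}\quad\sum_{e\ni i}g_e=s_i\quad(i\in N),\quad g\ge0 \tag{5.1}$$
*is feasible. Put $\sigma=s(N)$, $C=\max_ec_e$, $M=3\sigma^2(C+1)$ and $l_e=c_e+2M$. If an optimal solution of (1.2) is supported on a forest $F$, then the equations in (5.1) have a unique solution supported on $F$, and this solution is optimal for (5.1).*

*Proof.* By Proposition 2.1 there is an optimal flow $f$ supported on $F$; we may assume that $F$ is its support. Let $\rho_i=|x_i^*|-M$. Then $\rho_i+\rho_j\ge c_{ij}$ on $E$, with equality on $F$. Feasibility of (5.1) therefore implies $\sum_is_i\rho_i\ge0$.

Comparison with the embedding at $\pm(M+C)$ gives $\sum_is_i(M+\rho_i)^2\le\sigma(M+C)^2$, and so $\sum_is_i\rho_i^2\le3\sigma MC$. The node sums of $f/M$ are $s_i'=s_i(1+\rho_i/M)$. By the Cauchy-Schwarz inequality,
$$\|s'-s\|_1^2\le3\sigma^2C/M<1.$$

On each component of $F$ the white and the black total of $s'$ agree. By integrality the same holds for $s$. So the equations in (5.1) have a unique solution $g$ on $F$. Each $g_e$ is a signed sum of entries of $s$, and $f_e/M$ is the same signed sum of entries of $s'$. Thus $g_e$ is an integer greater than $f_e/M-1$, and $g\ge0$. Complementary slackness with $\rho$ shows that $g$ is optimal. □

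Bipartiteness cannot simply be dropped from Theorem 1.1. For the cycle of length five with unit data, uniform weights are optimal by symmetry and convexity, and the optimal value $(5+\sqrt5)/10$ is irrational. The situation is different for the signless Laplacian $L_w^+=\sum_{ij\in E}w_{ij}(e_i+e_j)(e_i+e_j)^T$, which is similar to $L_w$ on bipartite graphs.

**Corollary 5.2.** *For every graph $G$ and all rational $s>0$ and $l\ge0$, $l\ne0$, problem (1.1) with $L_w^+$ in place of $L_w$ can be solved in strongly polynomial time $O(n\log n\,(m+n\log n))$.*

*Proof.* Solve (1.1) for the bipartite double cover of $G$. It has nodes $i',i''$ of weight $s_i$, and edges $i'j''$ and $j'i''$ of length $l_{ij}$ for $ij\in E$. By convexity, averaging over the exchange of the two copies preserves optimality.

The symmetric feasible weightings are those that give $w_{ij}/2$ to both copies of $ij$, where $w\ge0$ and $\sum l_{ij}^2w_{ij}=1$. Their Laplacian acts as $L_w/2$ on the vectors $(z,z)$ and as $L_w^+/2$ on the vectors $(z,-z)$. Since $z^TL_wz\le|z|^TL_w^+|z|$, its largest scaled eigenvalue is half that of $L_w^+$. Hence an optimal symmetric weighting of the cover yields an optimal $w$. □
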